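# Global Tracking Control of Omnidirectional Multirotors with Unknown, Saturating Rotors for Strictly Feasible Maneuvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rotor lag limits the maneuvers of an omnidirectional multirotor. Lee et al. obtained almost global exponential tracking when all rotors share one known time constant, never saturate, and acceleration feedback is available. We treat saturating rotors with unknown, unequal, time-varying lags, and we measure only pose and velocities. The controller knows the mass, inertia, allocation matrix, a bound on the wrench rate, and one zero-moment wrench in the interior of the attainable set. It uses relays and a switching supervisor. From every initial state, it tracks every $C^3$ reference with bounded angular velocity that would be strictly feasible if all rotors had the largest lag. Convergence is exponential at any prescribed rate, with an overshoot that depends on the initial error. For this class of rotors, the feasibility condition is necessary up to its strictness. For sufficiently fast reversible rotors with quadratic thrust and motor time constant $\alpha_m$, the ultimate error is $O(\alpha_m^2)$ on bounded sets of initial states. Without saturation, and with acceleration feedback and a known lag bound, the overshoot is independent of the initial state.

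## I. Introduction

An omnidirectional multirotor can control its position and attitude independently, but aggressive flight requires rapid changes of thrust. Lee et al. [1] model each thrust as a first-order lag with a common known time constant $\alpha$. They command $w_d+\alpha\dot w_d$, where $w_d$ is the wrench requested by a geometric PD law. Their main theorem asserts almost global exponential stability under inequalities on the gains.

That design has three restrictions. If the true time constant is $\alpha'\ne\alpha$, zero error is a solution only for a constant reference wrench. Computing $\dot w_d$ requires linear and angular accelerations. Finally, thrust must be unlimited. Saturation, reversing delay, and changing rotor characteristics are left as future work in [1].

Table I lists related results. The controllers in [2], [3] account for rotor dynamics using measured rotor speeds, and the incremental controller tested in [4] uses both rotor speeds and accelerations. Ali et al. [5] adapt an uncertain static allocation map and prove local convergence to an error tube. Global tracking is known when forces and moments are direct inputs, both for fully actuated bodies [6] and for saturated underactuated vehicles [7]. Adaptive allocation handles saturation with uncertain actuator effectiveness [8]. For quadratic thrust, a reversal with nonzero slope cannot be reproduced exactly with bounded motor torque [9].

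**TABLE I. Tracking controllers for fully actuated vehicles**

| Method | Rotor lag | Saturation covered by a proof | Rotor speed or acceleration feedback | Guarantee |
|---|---|---|---|---|
| [2], [3] | Known | No | Yes | – |
| [5] | None | No | – | Local, to a tube |
| [6] | None | No | No | Global asymptotic |
| [1] | Known, equal, constant | No | Yes | Almost global exponential |
| Theorem 1 | Unknown, unequal, varying | Yes | No | Global, any exponential rate, strictly feasible references |

We replace lag inversion by a relay on each rotor. With more than six rotors, the wrench does not determine the thrusts, and unequal lags couple the hidden thrusts back into the wrench. Our main observation is that under the relay law a faster rotor can only help, and the hidden thrusts cancel from the resulting inequality. The unknown rotors therefore reproduce every wrench trajectory that identical slowest rotors could produce with a margin. To our knowledge, this property and the resulting tracking theorem are new.

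Several ingredients are established. Selecting a vertex of the input set by linear minimization underlies generalized relay control [10] and the Frank–Wolfe method [11]. The norm in Lemma 1 is in the spirit of the convex sets used for the Skorokhod problem in [12]. We also use attitude backstepping [13], Levant's differentiator [14], time scaling [15], and monitor-based switching [16].

The contributions are the following. i) For known rigid-body and allocation parameters, we prove global tracking of strictly feasible references with unknown, saturating rotors (Theorem 1). ii) We show that the feasibility condition is sharp for this class of rotors (Theorem 2). iii) We bound the error for fast reversible rotors with quadratic thrust (Corollary 1). iv) With the sensors and unlimited thrust of [1], we prove a global exponential estimate for all positive gains, knowing only an upper bound on the lags (Theorem 3).

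## II. Modeling

The rigid body obeys

$$\dot p=v,\quad m\dot v=-mg\hat z+RF,\quad \dot R=R[\omega]^\wedge,\quad J\dot\omega=-\omega\times J\omega+M. \tag{1}$$

Here $R\in\mathrm{SO}(3)$, $\hat z$ is the vertical unit vector, and $[a]^\wedge b=a\times b$. The body wrench is $w=(F,M)=Af$, where $f\in\mathbb R^n$ collects the thrusts and $A\in\mathbb R^{6\times n}$ has rank six. We use normalized units, write $\|\cdot\|$ for the Euclidean norm, and measure wrenches by $|w|=\|A^\dagger w\|$.

The thrust limits $f_i^-<f_i^+$ define the convex sets

$$\mathcal U=\prod_i[f_i^-,f_i^+],\qquad W=A\,\mathcal U,\qquad W_\delta=\{w: w+w'\in W\text{ whenever }|w'|\le\delta\}.$$

Rotor $i$ receives a throttle $u_i\in[-1,1]$. We prescribe only a minimum response to the two extreme throttles.

*Definition 1:* The rotors belong to the class $\mathcal R(\bar\alpha,L,\eta)$ if the following holds along every motion. Each component of $w$ is $L$-Lipschitz, and there is a locally Lipschitz $h(t)\in\mathcal U$ with $\|f-h\|\le\eta$ such that, almost everywhere,

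$$u_i=1\ \Rightarrow\ \bar\alpha\dot h_i+h_i\ge f_i^+,\qquad u_i=-1\ \Rightarrow\ \bar\alpha\dot h_i+h_i\le f_i^-. \tag{2}$$

The main case is $\eta=0$, where $h=f$. It contains the thrust dynamics (TD) model

$$\alpha_i(t)\dot f_i=f_{cmd,i}-f_i,\qquad 0<\underline\alpha\le\alpha_i(t)\le\bar\alpha, \tag{3}$$

with measurable $\alpha_i$, with $f(0)\in\mathcal U$, and with $f_{cmd,i}$ ranging from $f_i^-$ at $u_i=-1$ to $f_i^+$ at $u_i=1$.

It also contains unidirectional rotors with DC-motor dynamics (DCMD). Let $f_i=\mu\Omega_i^2$, where the speed $\Omega_i\in[\Omega^-,\Omega^+]$ has time constant $\alpha_m$ and $\Omega^->0$. At extreme throttle,

$$\dot f_i=\frac{2\Omega_i}{\alpha_m(\Omega_i+\Omega^\pm)}(f_i^\pm-f_i),$$

so (2) holds with $\bar\alpha=\alpha_m(\Omega^++\Omega^-)/(2\Omega^-)$.

Allowing $\eta>0$ admits a lag followed by a dead zone, which pauses at zero thrust during a reversal. It also admits bidirectional DCMD rotors (Section IV-B).

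A trajectory $\gamma=(p_c,R_c)$ with body angular velocity $\omega_c$ requires the wrench

$$w_c=\big(mR_c^T(\ddot p_c+g\hat z),\ J\dot\omega_c+\omega_c\times J\omega_c\big).$$

For any wrench signal, write $\Lambda w=w+\bar\alpha\dot w$.

*Definition 2:* A $C^3$ trajectory on $[t_0,\infty)$ with bounded $\omega_c$ is *$\delta$-feasible* if $w_c(t_0)\in W_\delta$ and

$$\Lambda w_c(t)\in W_\delta\quad\text{for all }t\ge t_0. \tag{4}$$

It is *strictly feasible* if this holds for some $\delta>0$.

By variation of constants and convexity, a $\delta$-feasible trajectory has $w_c(t)\in W_\delta$ for all $t$. Hence $w_c$ and $\dot w_c$ are bounded in terms of $W$ and $\bar\alpha$.

The reference is $(p_r,R_r)$, with angular velocity $\omega_r$ and wrench $w_r$. With $\vartheta\in[0,\pi]$ the rotation angle of $R_r^TR$, the tracking error is

$$\mathcal E_r=\|p-p_r\|+\|v-\dot p_r\|+\vartheta+\|\omega-R^TR_r\omega_r\|+|w-w_r|.$$

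The controller measures $(p,v,R,\omega)$. It knows $m,J,A$, a bound $L\ge1$, and one wrench $w_0=(F_0,0)$ in the interior of $W$, such as a hovering wrench. It does not use $\bar\alpha$, $\delta$, or the thrust limits.

## III. Geometric Tracking Control

A pose controller computes a desired wrench $w_d=(F_d,M_d)$ from a trajectory $\gamma$, and relays drive $w$ to $w_d$. Normally $\gamma$ is the reference. After a large error, a supervisor replaces it by a trajectory that rejoins the reference. We write $e_w=w-w_d=(e_F,e_M)$.

### A. Translational Controller

Let $e_p=p-p_c$ and $e_v=v-\dot p_c$. As in [1], for $k_p,k_v>0$ we set

$$F_d=R^T(-k_pe_p-k_ve_v+mg\hat z+m\ddot p_c). \tag{5}$$

Then

$$\dot e_p=e_v,\qquad m\dot e_v=-k_pe_p-k_ve_v+Re_F. \tag{6}$$

### B. Rotational Controller

Let $E=R_c^TR$ and $e_\omega=\omega-E^T\omega_c$, so that $\dot E=E[e_\omega]^\wedge$. Let $\sigma$ be the modified Rodrigues vector of $E$, that is, its axis times the tangent of a quarter of its angle. We choose $\|\sigma\|\le1$ when tracking of $\gamma$ begins, and continue $\sigma$ continuously. Its kinematics are [17]

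$$\dot\sigma=G(\sigma)e_\omega,\qquad G(\sigma)=\tfrac14\big((1-\|\sigma\|^2)I+2[\sigma]^\wedge+2\sigma\sigma^T\big).$$

For $k_R,k_\omega>0$, define $z=e_\omega+k_R\sigma$ and

$$M_d=\omega\times J\omega+J\big(E^T\dot\omega_c-[e_\omega]^\wedge E^T\omega_c-k_RG(\sigma)e_\omega-k_\omega z\big). \tag{7}$$

Substitution into (1) gives

$$\dot z=-k_\omega z+J^{-1}e_M,\qquad \sigma^T\dot\sigma=\tfrac14(1+\|\sigma\|^2)\,\sigma^T(z-k_R\sigma). \tag{8}$$

Put $x=(e_p,e_v,\sigma,e_\omega)$, let $\|x\|$ be the sum of the four norms, and set $\mathcal E=\|x\|+|e_w|$. Let $-\lambda_p$ be the largest real part of a root of $ms^2+k_vs+k_p$, and define

$$\lambda_0=\min\{\lambda_p,\ k_R/4,\ k_\omega\}.$$

The gains can make $\lambda_0$ arbitrarily large.

### C. Wrench Observer and Control Allocation

The momentum $P=(mR^Tv,J\omega)$ satisfies $\dot P=w+d$, where

$$d=(-m\,\omega\times R^Tv-mgR^T\hat z,\ -\omega\times J\omega)$$

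is known. We apply Levant's differentiator componentwise:

$$\dot{\hat P}=d+\hat w-1.5\sqrt L\,\lceil\hat P-P\rfloor^{1/2},\qquad \dot{\hat w}\in-1.1L\operatorname{Sgn}(\hat P-P). \tag{9}$$

Here $\lceil\cdot\rfloor^{1/2}$ is the signed square root and $\operatorname{Sgn}(0)=[-1,1]$. The initial values are $\hat P(0)=P(0)$ and $\hat w(0)=w_r(0)$.

We use the following published result. The origin of

$$\dot X_1=-1.5\lceil X_1\rfloor^{1/2}+X_2,\qquad \dot X_2\in-1.1\operatorname{Sgn}(X_1)+[-1,1]$$

is globally finite-time stable [18], uniformly over all solutions by homogeneity [19]. In particular, solutions from $(0,\pm1)$ have a common bound and a common settling time.

Let $\xi=\hat w-w$. For any $a>0$, each component pair of $(L(\hat P-P)/a^2,\ \xi/a)$ solves this inclusion in the time variable $Lt/a$. Hence there is $C_0$, depending only on $A$, such that

$$|\xi(t)|\le C_0|\xi(0)|\quad(t\ge0),\qquad \xi(t)=0\quad(t\ge C_0|\xi(0)|/L). \tag{10}$$

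Let $\Delta=1+\operatorname{diam}W$. For $\eta\le1$, the error $\xi$ vanishes from time $T_o=C_0\Delta$ on.

The throttles are given by

$$\hat s=A^\dagger(\hat w-w_d),\qquad u_i=-\operatorname{sgn}\hat s_i\quad\text{whenever }|\hat s_i|>\eta. \tag{11}$$

Otherwise $u_i\in[-1,1]$ is arbitrary. The ideal relay satisfies (11) for every $\eta\ge0$. For $\eta>0$, so does a continuous boundary layer of half-width at most $\eta$.

A solution is any locally absolutely continuous motion satisfying these relations almost everywhere between supervisor switches. For the TD and DCMD models, local solutions exist by the standard theory of differential inclusions [20]. Our estimates hold for all solutions and exclude finite escape.

### D. Supervisor

Choose $0<\lambda<\lambda_0$, $\rho_0>0$, and $\rho_\infty\ge0$. Phase $0$ starts at $t_0=0$ and tracks the reference. Phase $j$, started at $t_j$, ends as soon as

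$$\hat{\mathcal E}:=\|x\|+|\hat w-w_d|\ \ge\ \rho_0e^{-\lambda(t-t_j)}+\rho_\infty. \tag{12}$$

Before phase $j\ge1$, the controller holds $w_d=w_0$ for $j$ time units. It then tracks the trajectory $\gamma_j$ constructed below. The observer is never reset.

Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $\int_0^1\chi=\frac12$. Put $T=j(1+\|\omega(t_j)\|^2)$. In each stage, $\tau$ is the time since that stage began. In the first three stages, $p_c$ is obtained by integrating (1) from $(p(t_j),v(t_j))$ with the stated attitude and force.

1. *Brake, for time $T$.* Let $R_f(\phi)$ be the torque-free motion starting from $(R(t_j),\omega(t_j))$ at $\phi=0$. Set $R_c=R_f(\phi)$, $\dot\phi=1-\chi(\tau/T)$, and $F_c=F_0$.

2. *Turn, for time $T$.* From the attitude $R_1$ just reached, set $R_c=R_1\exp(\chi(\tau/T)[a]^\wedge)$ and $F_c=F_0$. Here $\|a\|\le\pi$ and $R_1\exp[a]^\wedge=R_r(t_j)$.

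3. *Catch up, for time $T+T^2$.* Starting from $\phi=t_j$, set
$$\dot\phi=\beta=\chi(\tau/T)+\frac{5}{2T}\chi'\Big(\frac{\tau-T}{T^2}\Big),\quad R_c=R_r(\phi),\quad F_c=F_0+\beta^2(F_r(\phi)-F_0).$$

4. *Translate.* Let $a_p,a_v$ be the values of $p_c-p_r$ and $\dot p_c-\dot p_r$ at the end of stage 3. With $T'=j(1+\|a_p\|+\|a_v\|)$, set
$$R_c=R_r,\qquad p_c=p_r+(a_p+\tau a_v)(1-\chi(\tau/T')).$$

### E. Stability Analysis

We analyze the wrench loop and the pose loop separately, combine them locally, and then treat the supervisor. The first lemma provides a Lyapunov function that ignores every rotor whose relay sign may be unreliable.

*Lemma 1:* (A norm adapted to the relays) Let $S=\operatorname{range}A^T$. There are $\theta>0$ and a norm $\Phi$ on $S$, depending only on $A$, with $\|s\|\le\Phi(s)\le2\|s\|$ and the following property. For every nonzero $s\in S$ there is $y\in S$ such that

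$$\|y\|\ge1,\qquad y^Ts=\Phi(s),\qquad y^Ts'\le\Phi(s')\quad(s'\in S),$$

and

$$y_i\ne0\quad\Longrightarrow\quad y_is_i>0\ \text{ and }\ |s_i|>\theta\|s\|. \tag{13}$$

*Proof.* For $I\subseteq\{1,\dots,n\}$, let $\Pi_I$ be the orthogonal projector onto $S_I=\{s\in S:s_i=0\text{ for }i\in I\}$, and let $k(I)=6-\dim S_I$. Let $\kappa\in(0,1]$ be the smallest norm of a nonzero column of any $\Pi_I$. For $0\le k\le6$, define

$$\epsilon_k=\tfrac12(\kappa/3)^{6-k},\qquad \mu_k=(1-\epsilon_k^2)^{-1/2},\qquad \Phi(s)=\max_I\mu_{k(I)}\|\Pi_Is\|.$$

Since $1\le\mu_k\le2$ and $S_\emptyset=S$, this is a norm with the stated bounds.

Normalize $\|s\|=1$ and choose a maximizing $I$. Put $k=k(I)$, $\bar s=\Pi_Is$, and $y=\mu_k\bar s/\|\bar s\|$. The first three properties of $y$ are immediate. From $\mu_k\|\bar s\|\ge1$ we also get $\|s-\bar s\|\le\epsilon_k$.

Suppose $\bar s_i\ne0$. The $i$-th column $\nu$ of $\Pi_I$ satisfies $\nu^Ts=\bar s_i$, so it is nonzero. The space $S_{I\cup\{i\}}$ is the orthogonal complement of $\nu$ in $S_I$. By maximality of $I$,

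$$\|\bar s\|^2-\frac{\bar s_i^2}{\kappa^2}\le\|\Pi_{I\cup\{i\}}s\|^2\le\frac{\mu_k^2}{\mu_{k+1}^2}\|\bar s\|^2.$$

Using $\mu_k\|\bar s\|\ge1$ again gives

$$\bar s_i^2\ge\kappa^2(\mu_k^{-2}-\mu_{k+1}^{-2})=(9-\kappa^2)\epsilon_k^2>4\epsilon_k^2.$$

Since $|s_i-\bar s_i|\le\epsilon_k$, (13) follows with $\theta=\epsilon_0$. ∎

*Proposition 1:* (Finite-time wrench tracking) Let the rotors belong to $\mathcal R(\bar\alpha,L,\eta)$ and obey (11). On an interval starting at $t_0$, suppose that $w_d$ is $C^1$, $\Lambda w_d\in W_\delta$, and $|\xi|\le\zeta$. Then, on that interval,

$$|e_w(t)|\le\max\Big\{2|e_w(t_0)|-\frac{\delta(t-t_0)}{\bar\alpha},\,0\Big\}+K(\zeta+\eta), \tag{14}$$

where $K=3+4/\theta$ depends only on $A$.

*Proof.* Let $s=A^\dagger(Ah-w_d)\in S$ and $\mathcal V=\Phi(s)$. Both are locally Lipschitz, and $\|\hat s-s\|\le\zeta+\eta$. Consider a time at which $h$ and $\mathcal V$ are differentiable, (2) and (11) hold, and

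$$\mathcal V>\mathcal V_*:=2(\zeta+2\eta)/\theta.$$

Take $y$ from Lemma 1. The function $\Phi(s(\cdot))-y^Ts(\cdot)$ has a minimum at this time, so $\dot{\mathcal V}=y^T\dot s$.

The matrix $A^\dagger A$ is the orthogonal projector onto $S$, so $|Ay|=\|y\|$. As $\Lambda w_d\in W_\delta$, there is $f^*\in\mathcal U$ with $Af^*=\Lambda w_d-\delta Ay/\|y\|$. Therefore

$$\bar\alpha\dot{\mathcal V}+\mathcal V=\sum_i y_i(\bar\alpha\dot h_i+h_i-f_i^*)-\delta\|y\|. \tag{15}$$

If $y_i>0$, then (13) gives $s_i>\theta\mathcal V/2>\zeta+2\eta$. Hence $\hat s_i>\eta$ and $u_i=-1$. By (2), $\bar\alpha\dot h_i+h_i\le f_i^-\le f_i^*$. The case $y_i<0$ is symmetric, so every summand in (15) is nonpositive.

Thus $\dot{\mathcal V}\le-\delta/\bar\alpha$ almost everywhere on $\{\mathcal V>\mathcal V_*\}$, and

$$\mathcal V(t)\le\max\{\mathcal V(t_0)-\delta(t-t_0)/\bar\alpha,\ \mathcal V_*\}.$$

Finally, $\mathcal V(t_0)\le2(|e_w(t_0)|+\eta)$ and $|e_w|\le\mathcal V+\eta$. ∎

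*Proposition 2:* (Global estimate for the pose loop) Let $0<\lambda'<\lambda_0$. There is $C_1$, independent of $\gamma$ and of the initial state, with the following property. If $|e_w(t)|\le ae^{-\lambda'(t-t_0)}+b$ on an interval starting at $t_0$, with $a,b\ge0$, then on that interval

$$\|x(t)\|\le C_1(\|x(t_0)\|+a)e^{-\lambda'(t-t_0)}+C_1b.$$

*Proof.* Take $t_0=0$. By (6) and (8), $(e_p,e_v,z)$ solves a linear time-invariant system whose eigenvalues have real part at most $-\lambda_0$. Its input is bounded by a multiple of $|e_w|$, which proves the estimate for these variables. Write the bound for $z$ as $\|z\|\le a'e^{-\lambda't}+b'$, and put

$$a''=\|\sigma(0)\|+\frac{a'}{k_R-4\lambda'},\qquad Q(t)=a''e^{-\lambda't}+\frac{b'}{k_R}.$$

Whenever $\|\sigma\|>Q$, we have $\|z\|-k_R\|\sigma\|\le-4\lambda'a''e^{-\lambda't}\le0$. Then (8) gives $\frac{d}{dt}\|\sigma\|\le\dot Q$. Hence $\|\sigma\|\le Q$ throughout, and $e_\omega=z-k_R\sigma$ completes the estimate. ∎

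For the rest of this section, fix $\delta>0$, a $\delta$-feasible reference, and $\lambda'\in(\lambda,\lambda_0)$. Decreasing $\delta$ if necessary, assume $w_0\in W_\delta$. Constants may depend on these data, on $m,J,A,\mathcal U,\bar\alpha$, and on the gains, $\lambda,\rho_0,\chi$. They never depend on $L$, $\eta$, $\rho_\infty$, or the particular rotors.

*Proposition 3:* (Local stability of the combined loops) There is $C_2\ge1$, and for each $\bar\omega$ there is $r(\bar\omega)\in(0,1]$, with the following property. Let $\gamma$ be $(\delta/2)$-feasible on $[t_0,\infty)$ with $\|\omega_c\|\le\bar\omega$, and let $\zeta=\sup_{t\ge t_0}|\xi|$. If $\mathcal E(t_0)+\zeta+\eta\le r(\bar\omega)$, then, while $\gamma$ is tracked, $\mathcal E\le1$ and

$$\mathcal E(t)+|\xi(t)|\le C_2(\mathcal E(t_0)+\zeta)e^{-\lambda'(t-t_0)}+C_2\eta. \tag{16}$$

*Proof.* Let $\Theta=(R_c,\omega_c,w_c)$. It lies in a compact set and has a bounded derivative, with bounds determined by $\bar\omega$. By (5) and (7), $w_d-w_c=H(x,\Theta)$ for a smooth $H$ with $H(0,\Theta)=0$.

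For $\mathcal E\le1$, both $H$ and $\partial_\Theta H$ are $O(\|x\|)$. Also $\dot x=O(\mathcal E)$ by the error equations. Hence $|\Lambda w_d-\Lambda w_c|=O(\mathcal E)$, and there is $r_1(\bar\omega)\in(0,1]$ such that

$$\mathcal E\le r_1\quad\Longrightarrow\quad\Lambda w_d\in W_{\delta/4}.$$

Consider the maximal interval from $t_0$ on which $\mathcal E\le r_1$. Proposition 1 gives $|e_w|\le2\mathcal E(t_0)+K(\zeta+\eta)$ there. Applied again from $t_0+T_o$, after which $\xi=0$, it gives $|e_w|\le K\eta$ for $t-t_0\ge T_1:=T_o+8\bar\alpha/\delta$. Thus

$$|e_w(t)|\le Ke^{\lambda'T_1}(\mathcal E(t_0)+\zeta)e^{-\lambda'(t-t_0)}+K\eta.$$

Similarly, $|\xi(t)|\le\zeta e^{\lambda'T_o}e^{-\lambda'(t-t_0)}$. Proposition 2 now yields (16) on this interval, with $C_2$ independent of $\bar\omega$. For $r=r_1/(2C_2)$, (16) keeps $\mathcal E\le r_1/2$. The interval therefore lasts as long as $\gamma$ is tracked. ∎

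*Proposition 4:* (Feasibility of the recovery trajectories) Each $\gamma_j$ is $C^3$, starts at the vehicle's pose and velocities with $w_c(t_j)=w_0$, and equals the reference after a finite duration. This duration and $\sup\|\omega_c\|$ are bounded in terms of $j$ and a bound on $\mathcal E_r(t_j)$. There is $j_1$, independent of $t_j$ and of the state, such that $\gamma_j$ is $(\delta/2)$-feasible for all $j\ge j_1$.

*Proof.* Suppose an attitude trajectory has angular velocity $\omega_*$ and moment $M_*$. Running it with clock $\phi$ and $\beta=\dot\phi$ gives

$$\omega_c=\beta\omega_*(\phi),\qquad M_c=\beta^2M_*(\phi)+\dot\beta J\omega_*(\phi). \tag{17}$$

In stage 1, $M_*=0$ and $\|J\omega_*\|$ is constant. Also $\|d\omega_*/d\phi\|=O(\|\omega(t_j)\|^2)$. By the choice of $T$, both $M_c$ and $\dot M_c$ are $O(1/j)$, uniformly in the state. In stage 2 they are $O(T^{-2})$. So $\Lambda w_c=w_0+O(1/j)$ in both stages.

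In stage 3, the delay $t-\phi$ rises from $2T$ to $5T/2$ and then falls to zero. In particular, no future values of the reference are used. We have $0\le\beta\le1+O(1/T)$ and $\dot\beta,\ddot\beta=O(1/T)$. The signals $\omega_r,\dot\omega_r,w_r,\dot w_r$ are bounded, so (17) gives

$$\Lambda w_c=(1-\beta^2)w_0+\beta^2(1-\beta)w_r(\phi)+\beta^3(\Lambda w_r)(\phi)+O(1/T).$$

Replacing $\beta$ by $\min\{\beta,1\}$ changes the right side by $O(1/T)$. The first three terms then form a convex combination of points of $W_\delta$.

In stage 4, the second and third derivatives of $p_c-p_r$ are $O(\|a_p\|/T'^2+\|a_v\|/T')=O(1/j)$. Hence $\Lambda w_c=\Lambda w_r+O(1/j)$.

In every stage, $\Lambda w_c$ is therefore within $O(1/j)$ of $W_\delta$, which gives $j_1$. The stages join in $C^3$ because all derivatives of $\chi$ vanish at $0$ and $1$. The total duration is $3T+T^2+T'$. In the first three stages $\ddot p_c-\ddot p_r$ is bounded, so $a_p$, $a_v$, and $T'$ are bounded as claimed. The bound on $\omega_c$ follows from (17) and the definition of stage 2. ∎

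**Theorem 1:** (Global tracking for the full system) Let the reference be $\delta$-feasible, with $\delta>0$ and $w_0\in W_\delta$. Choose any positive gains, any $\lambda\in(0,\lambda_0)$, and any $\rho_0>0$. There are $\rho^*,C>0$, and for each $D>0$ there are $\Gamma(D),\eta^*(D)>0$, all independent of $L\ge1$, such that the following holds. Suppose the rotors belong to $\mathcal R(\bar\alpha,L,\eta)$, with

$$0\le\rho_\infty\le\rho^*,\qquad 0\le\eta\le\min\{\eta^*(D),\ \rho_\infty/C\}.$$

Then every closed-loop solution with $\mathcal E_r(0)\le D$ has finitely many phases and satisfies

$$\mathcal E_r(t)\le\Gamma(D)\,\mathcal E_r(0)\,e^{-\lambda t}+C\eta\qquad(t\ge0). \tag{18}$$

In particular, for $\eta=0$, the single controller with $\rho_\infty=0$ gives stability and exponential convergence at rate $\lambda$ from every initial state.

*Proof.* Let $r_0=r(\sup\|\omega_r\|)$. When $\gamma$ coincides with the reference and $\|x\|\le1$, we have $\vartheta=4\arctan\|\sigma\|$ and $|w_d-w_r|=O(\|x\|)$. So there is $C_3\ge1$ with two properties:

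- $\mathcal E_r\le C_3\mathcal E$ whenever $\gamma$ coincides with the reference and $\mathcal E\le1$;
- $\mathcal E(0)\le C_3\mathcal E_r(0)$ whenever $\mathcal E_r(0)\le1$.

Set $\rho^*=r_0/4$ and $C=C_2\max\{C_3,K+1\}$, and require $\eta^*\le r_0/2$. Note that $\hat{\mathcal E}\le\mathcal E+|\xi|$, and that $\hat{\mathcal E}=\mathcal E$ when $\xi=0$.

*Step 1: small initial errors.* Choose $D_0\in(0,1]$ with

$$(C_0+C_3)D_0\le\min\{r_0/2,\ \rho_0/(2C_2)\}.$$

If $\mathcal E_r(0)\le D_0$, then (10) and Proposition 3 give

$$\mathcal E+|\xi|\le C_2(C_0+C_3)\mathcal E_r(0)e^{-\lambda't}+C_2\eta.$$

This stays strictly below the threshold in (12). Phase $0$ never ends, and (18) follows.

*Step 2: a phase ends within a bounded time or never.* The wrench is bounded. Hence $\|\dot v-\ddot p_r\|$ and $\frac{d}{dt}\|J\omega\|$ are bounded, and $\mathcal E_r(t)$ is bounded in terms of $D$ and $t$.

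Suppose $t_j$ is bounded in terms of $D$ and $j$. By Proposition 4, there is a similarly bounded time $\tau_j\ge\max\{t_j,T_o\}$ from which the trajectory of phase $j$ equals the reference and the threshold in (12) is at most $r_0/2$. If the phase is still active at $\tau_j$, then $\mathcal E(\tau_j)\le r_0/2$. For the rest of the phase, Proposition 3 gives $\mathcal E\le1$ and

$$\hat{\mathcal E}(t)=\mathcal E(t)\le C_2r_0e^{-\lambda'(t-\tau_j)}+C_2\eta. \tag{19}$$

Since $\lambda'>\lambda$ and $C_2\eta\le\rho_\infty$, (12) cannot occur after a further bounded time. By induction, $t_j$ and $\tau_j$ are bounded in terms of $D$ and $j$ for every phase that occurs.

*Step 3: the number of phases is bounded.* Fix an integer

$$j^*\ge\max\{j_1,\ T_o+2\bar\alpha\Delta/\delta\}.$$

Suppose phase $j^*$ occurs. Apply Proposition 1 to the preceding hold, starting $T_o$ time units into it. There $\Lambda w_d=w_0\in W_\delta$, $\xi=0$, and $|e_w|\le\Delta$. Hence $|w(t_{j^*})-w_0|\le K\eta$. The new phase starts with $x=0$ and $w_d=w_0$, so $\mathcal E(t_{j^*})\le K\eta$.

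By Step 2 and Proposition 4, $\gamma_{j^*}$ is $(\delta/2)$-feasible, with angular velocity at most some $\bar\omega(D)$. Set

$$\eta^*(D)=\min\{r_0/2,\ r(\bar\omega(D))/(K+1)\}.$$

Proposition 3 gives $\hat{\mathcal E}\le C_2(K+1)\eta\le\rho_\infty$, so phase $j^*$ never ends.

*Step 4: the estimate.* The last phase has index $j\le j^*$ and satisfies (19) from a time $\tau_j$ bounded in terms of $D$. Before that time, $\mathcal E_r$ is bounded in terms of $D$. Thus $\mathcal E_r(t)\le\Gamma'(D)e^{-\lambda t}+C\eta$ for some $\Gamma'(D)$. For $\mathcal E_r(0)>D_0$, this gives (18) with $\Gamma\ge\Gamma'/D_0$. Step 1 covers the other case. ∎

The dependence of $\Gamma$ on $D$ cannot be removed. With bounded thrust, halving a velocity error of size $D$ takes a time at least proportional to $D$.

## IV. Analytical Validation

We examine Theorem 1 on three rotor models: identical saturating rotors, reversible rotors with quadratic thrust, and the unlimited rotors of [1].

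### A. Tracking at the Feasibility Limit

Identical TD rotors with time constant $\bar\alpha$ belong to $\mathcal R(\bar\alpha,L,0)$ for all sufficiently large $L$. A guarantee for the class must then cover them.

**Theorem 2:** (Necessity of feasibility) Consider (3) with $\alpha_i\equiv\bar\alpha$, $f(0)\in\mathcal U$, and any measurable commands in $\mathcal U$. Let the reference be $C^3$ with bounded angular velocity.

1. If $\mathcal E_r\equiv0$ along some motion, the reference is $0$-feasible.
2. If $\Lambda w_r$ is uniformly continuous and $\mathcal E_r\to0$ along some motion, then $\operatorname{dist}(\Lambda w_r(t),W)\to0$. For periodic $w_r$, this forces $\Lambda w_r(t)\in W$ at all times.
3. There is a $0$-feasible reference for which no motion with $w(0)$ in the interior of $W$ converges at a rate above $1/\bar\alpha$.

*Proof.* Every motion has $w\in W$ and $\Lambda w=Af_{cmd}\in W$. This proves the first claim.

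For $a>0$, the average of $\Lambda w$ over $[t,t+a]$ lies in $W$. It differs from the average of $\Lambda w_r$ by at most $(1+2\bar\alpha/a)\sup_{[t,t+a]}|w-w_r|$. Letting $t\to\infty$ and then $a\to0$ proves the second claim.

For the third, take $R_r=I$ and a constant $w_r=(F_r,0)$ on the boundary of $W$, with outer normal $\nu$. The quantity $q=\nu^T(w_r-w)$ satisfies $q(0)>0$ and $\bar\alpha\dot q+q=\nu^T(w_r-\Lambda w)\ge0$. Hence $q(t)\ge q(0)e^{-t/\bar\alpha}$. ∎

If every thrust limit is widened by $\delta$, a $0$-feasible reference becomes $\delta$-feasible. Thus Theorem 1 covers every $C^3$ maneuver with bounded angular velocity that the identical rotors can fly exactly, given an arbitrarily small thrust reserve. The third claim shows that its conclusion can fail with no reserve.

### B. Tracking Through Thrust Reversals

In normalized speeds $\Omega_i\in[-1,1]$, the bidirectional DCMD model is

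$$\alpha_{m,i}(t)\dot\Omega_i=u_i-\Omega_i,\qquad f_i=f_i^+\Omega_i|\Omega_i|,\qquad f_i^-=-f_i^+, \tag{20}$$

where $0<\underline\alpha\le\alpha_{m,i}(t)\le\alpha_m$. The thrust rate vanishes at zero speed, which is the obstruction studied in [9].

*Corollary 1:* (Second-order accuracy) Fix the data of Theorem 1, a number $D>0$, and $\rho_\infty\in(0,\rho^*]$. Use the ideal relay and any valid rate bound $L\ge1$. For all sufficiently small $\alpha_m$, every solution with rotors (20) and $\mathcal E_r(0)\le D$ satisfies

$$\mathcal E_r(t)\le\Gamma(D)\mathcal E_r(0)e^{-\lambda t}+C\|f^+\|(\alpha_m/\bar\alpha)^2.$$

*Proof.* Let $\epsilon=2\alpha_m/\bar\alpha<1$, $\psi(\Omega)=\Omega\max\{|\Omega|,\epsilon\}$, and $h_i=f_i^+\psi(\Omega_i)$. Then $h\in\mathcal U$ and $\|f-h\|\le\|f^+\|\epsilon^2/4$. The slopes of $\psi$ lie in $[\epsilon,2]$, and $\psi(1)=1$. For $u_i=1$,

$$\bar\alpha\frac{d}{dt}\psi(\Omega_i)\ge\frac{\bar\alpha\epsilon}{\alpha_m}(1-\Omega_i)=2(1-\Omega_i)\ge1-\psi(\Omega_i).$$

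The case $u_i=-1$ is symmetric. So Definition 1 holds with $\eta=\|f^+\|(\alpha_m/\bar\alpha)^2$. Although $L$ grows as $\alpha_m\to0$, the constants of Theorem 1 do not depend on $L$. The claim follows from (18). ∎

### C. Tracking Without Thrust Limits

Now assume, as in [1], that thrust is unlimited and $w$ is available from acceleration measurements. Track the reference with (5) and (7), without observer or supervisor. If $\bar\alpha$ is known, then $\Lambda w_d$ can be computed. Apply

$$s=A^\dagger e_w,\qquad f_{cmd,i}\in-B\operatorname{Sgn}(s_i). \tag{21}$$

The amplitude starts at $B(0)=1+|w_d(0)|+|\Lambda w_d(0)|$ and doubles whenever $|\Lambda w_d|$ reaches $B$.

**Theorem 3:** (Global exponential estimate) Consider (3) without thrust limits, under (21). Choose any positive gains and $0<\lambda<\min\{\lambda_0,1/\bar\alpha\}$, and put $\varkappa=\bar\alpha/\underline\alpha-1$. There is a constant $\Gamma$ such that, for every $C^3$ reference and every initial state,

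$$\mathcal E(t)\le\Gamma\big(\mathcal E(0)+\varkappa\|f(0)-A^\dagger w_d(0)\|\big)e^{-\lambda t}\qquad(t\ge0). \tag{22}$$

*Proof.* Let $q_i=\max\{|f_i|-B,0\}$. Since $|f_{cmd,i}|\le B$ and $B$ never decreases, (3) gives $q_i(t)\le q_i(0)e^{-t/\bar\alpha}$. The choice of $B(0)$ gives $\|q(0)\|\le\|f(0)-A^\dagger w_d(0)\|$.

If $s_i>0$, then

$$\bar\alpha\dot f_i+f_i=-B-(\bar\alpha/\alpha_i-1)(B+f_i)\le-B+\varkappa q_i.$$

The case $s_i<0$ is symmetric. Since $|\Lambda w_d|\le B$,

$$s^T(\bar\alpha\dot s+s)\le-B\sum_i|s_i|+\varkappa\|s\|\|q\|+B\|s\|\le\varkappa\|s\|\|q\|.$$

Therefore

$$|e_w(t)|\le\big(|e_w(0)|+\varkappa\|q(0)\|t/\bar\alpha\big)e^{-t/\bar\alpha},$$

and Proposition 2 gives (22). On bounded time intervals, (22) bounds $\Lambda w_d$. So $B$ doubles finitely often there, $f$ stays bounded, and the solution exists for all time. ∎

For the identical known rotors of [1], $\varkappa=0$ and (22) reads $\mathcal E(t)\le\Gamma\mathcal E(0)e^{-\lambda t}$. The attitude error of [1] has norm $2\|\sigma\|/(1+\|\sigma\|^2)$. This is at most $2\|\sigma\|$ at all times and at least $\|\sigma\|$ initially, so the estimate also holds in that measure. No initial attitude is excluded and no gain inequality is needed.

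## V. Conclusion and Future Work

For a vehicle with known mass, inertia, and allocation matrix, exact tracking of strictly feasible maneuvers does not require identifying the rotor lags. Given a wrench-rate bound and an interior zero-moment wrench, relay allocation achieves it globally, within the thrust limits, from pose and velocity measurements. The admissible maneuvers are, up to an arbitrarily small reserve, those of a vehicle whose rotors all have the largest lag.

The results are theoretical and assume exact measurements in continuous time. Exact convergence uses ideal relays, while a sufficiently thin boundary layer leaves an error at most proportional to its width. The recovery trajectories can be slow and can travel far from the reference. Sensor noise, sampling, workspace constraints, and flight tests remain for future work.
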